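# A SHORT PROOF OF LEE'S APPROXIMATION THEOREM FOR DISINTEGRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a probability measure on a bounded complete separable metric space, and let $\phi$ be a continuous map into a separable metric space. Suppose that $P$ has a Wasserstein-continuous disintegration $\{P_y\}$ along $\phi$. Consider a family $\{Q_y\}$ with a prescribed modulus of continuity, which on average lies near the fibres of $\phi$ and whose mixture is near $P$. We show that $Q_y$ is near $P_y$ with high probability. D. Lee proved this under additional hypotheses by bounding transport costs from below. Our proof consists of one identity and a passage to the limit.

## 1. Introduction

Let $\phi:\mathcal X\to\mathcal Y$ be a continuous map of metric spaces, $P$ a probability measure on $\mathcal X$, and $\nu=\phi_*P$. Suppose someone proposes a family $\{Q_y\}$ as the conditional distributions $\{P_y\}$ of $P$ given $\phi=y$. Can we check the proposal without knowing $\{P_y\}$? Lee [Lee20] suggests measuring two errors:

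1. the mean distance from $\phi(x)$ to $y$, when $y\sim\nu$ and $x\sim Q_y$;
2. the Wasserstein distance $W$ from $P$ to the mixture $\bar Q=\int Q_y\,\nu(dy)$.

An example shows that this is not enough by itself. Let $P$ be uniform on $[0,1]^2$, let $\phi$ be the first coordinate, and let $Q^n_y$ be the point mass at $(y,\,2\operatorname{dist}(ny,\mathbb Z))$. The first error is zero. The second is at most $\sqrt2/n$, because $P$ and $\bar Q^n$ give the same mass to each square of the $n\times n$ grid. Yet $Q^n_y$ is always at distance at least $1/4$ from the uniform law on its fibre.

The main theorem of [Lee20], Theorem 3.6 there, says that under suitable hypotheses the two errors do suffice once the modulus of continuity of $y\mapsto Q_y$ is fixed in advance. Informally, our reason is as follows. If $x$ lies near the fibre over $y$, then a Lipschitz weight $h(y)$ can be replaced by $h(\phi(x))$. A weighted average of $P_y-Q_y$ thus becomes an integral against $P-\bar Q$, which is small. If $h$ is concentrated near a point $z$, continuity says that this average is close to $P_z-Q_z$.

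In the second section we fix the setting. In the third section we prove the theorem, in a form with fewer hypotheses than Lee's. The fourth section is a supplement, which gives explicit thresholds under Lee's uniform continuity assumptions. The last section discusses related works.

## 2. Disintegration

Throughout the rest of the paper:

- $\mathcal X$ is a bounded complete separable metric space, and $\mathcal Y$ is a separable metric space;
- $\phi:\mathcal X\to\mathcal Y$ is continuous;
- $P$ is a Borel probability measure on $\mathcal X$, and $\nu=\phi_*P$.

We write $d$ for both metrics and $\mu f$ for $\int f\,d\mu$. A *family* is a collection $Q=\{Q_y\}_{y\in\mathcal Y}$ of Borel probability measures on $\mathcal X$ such that $y\mapsto Q_y(A)$ is Borel for each Borel set $A$. Its mixture and its fibre error are

$$\bar Q=\int Q_y\,\nu(dy),\qquad e(Q)=\iint d(\phi(x),y)\,Q_y(dx)\,\nu(dy).$$

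**Definition 2.1** (see [CP97]). A family $\{P_y\}$ is a *disintegration* of $P$ with respect to $\phi$ if its mixture is $P$ and $P_y(\phi^{-1}(y))=1$ for $\nu$-almost every $y$.

We make two comments.

- For bounded Borel functions $f$ on $\mathcal X$ and $h$ on $\mathcal Y$, the definition gives
$$\int h(y)\,P_yf\;\nu(dy)=P\big(f\cdot(h\circ\phi)\big).\tag{2.1}$$
- The support $\operatorname{supp}\nu$ is the set of points around which every open ball has positive measure. It has full measure: its complement is a union of null open balls, and by separability countably many of them suffice.

## 3. The direct loss function approach

**Definition 3.1.** For probability measures $\mu,\mu'$ on $\mathcal X$, the Wasserstein distance $W(\mu,\mu')$ is the infimum of $\int d(x,x')\,\pi(dx,dx')$ over their couplings $\pi$. A family is *(uniformly) W-continuous* if $y\mapsto Q_y$ is (uniformly) continuous for this distance.

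Integrating against couplings shows that $|\mu f-\mu'f|\le W(\mu,\mu')$ for every 1-Lipschitz $f$. Such an $f$ is bounded, because $\mathcal X$ is. The only result we quote in this section is the textbook fact that $W$ metrizes weak convergence ([Vil09, Corollary 6.13] and [Dud02, Theorem 11.3.3]).

**Theorem 3.2.** *For Borel probability measures $\mu_n,\mu$ on a bounded complete separable metric space, the following are equivalent.*

1. *$W(\mu_n,\mu)\to0$.*
2. *$\mu_ng\to\mu g$ for every bounded continuous $g$.*
3. *$\mu_nf\to\mu f$ for every 1-Lipschitz $f$.*

For the main theorem we need one estimate.

**Lemma 3.3.** *Let $\{P_y\}$ be a disintegration of $P$ with respect to $\phi$, let $Q$ be a family, and let $z\in\operatorname{supp}\nu$. Suppose $r,\epsilon>0$ are such that $W(P_y,P_z)\le\epsilon$ and $W(Q_y,Q_z)\le\epsilon$ whenever $d(y,z)<r$. Put*

$$m=\int\big(r-d(y,z)\big)^+\,\nu(dy)>0,\qquad h(y)=\frac{(r-d(y,z))^+}{m}.$$

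*Then for every 1-Lipschitz $f:\mathcal X\to\mathbb R$, with $g=f\cdot(h\circ\phi)$,*

$$|P_zf-Q_zf|\le 2\epsilon+|Pg-\bar Qg|+\frac{\|f\|_\infty}{m}\,e(Q).\tag{3.1}$$

*Proof of Lemma 3.3.* By (2.1) and the definition of $\bar Q$,

$$\int h(y)\,(P_yf-Q_yf)\,\nu(dy)=Pg-\bar Qg+\iint f(x)\,\big[h(\phi(x))-h(y)\big]\,Q_y(dx)\,\nu(dy).$$

The left side is within $2\epsilon$ of $P_zf-Q_zf$, because $h\,d\nu$ is a probability measure carried by $\{y:d(y,z)<r\}$. The double integral is at most $\|f\|_\infty e(Q)/m$ in absolute value, because $h$ is $(1/m)$-Lipschitz. □

**Theorem 3.4.** *In the setting of Section 2, let $\{P_y\}$ be a W-continuous disintegration of $P$ with respect to $\phi$. For every function $G:\mathbb R_{>0}\to\mathbb R_{>0}$ and all $\epsilon_1,\epsilon_2>0$, there are $\delta_1,\delta_2>0$ such that*

$$\nu\{y:W(P_y,Q_y)\le\epsilon_2\}\ge1-\epsilon_1\tag{3.2}$$

*for every family $Q$ with the following properties.*

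1. *For every $\epsilon>0$, $d(y,y')<G(\epsilon)$ implies $W(Q_y,Q_{y'})<\epsilon$.*
2. *$e(Q)\le\delta_1$.*
3. *$W(P,\bar Q)\le\delta_2$.*

*Proof of Theorem 3.4.* Otherwise, for each $n$ there is a family $Q^n$ that satisfies (1)–(3) with $\delta_1=\delta_2=1/n$ and violates (3.2).

Fix $z\in\operatorname{supp}\nu$, a 1-Lipschitz $f$, and $\epsilon>0$. Choose $0<r\le G(\epsilon)$ so that $W(P_y,P_z)\le\epsilon$ whenever $d(y,z)<r$. Lemma 3.3 then applies to every $Q^n$, with the same $m$ and the same bounded continuous $g$. We have $e(Q^n)\to0$, and $\bar Q^ng\to Pg$ by Theorem 3.2. Hence

$$\limsup_{n\to\infty}|P_zf-Q^n_zf|\le2\epsilon.$$

Since $\epsilon$ and $f$ are arbitrary, Theorem 3.2 gives $W(P_z,Q^n_z)\to0$.

This holds for $\nu$-almost every $z$, so the convergence also holds in $\nu$-probability. Thus $Q^n$ satisfies (3.2) for large $n$, a contradiction. □

We add some remarks on the statement.

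- Theorem 3.4 contains [Lee20, Theorem 3.6]. The spaces, the three conditions on $Q$ (our $G$ is Lee's $G_2$), the order of the quantifiers and the conclusion are the same.
- Lee assumes that $\phi$ and $y\mapsto P_y$ are uniformly continuous. Here continuity is enough.
- Lee also imposes a condition on the $\nu$-mass of small balls and a uniform bound on the $\nu$-mass of thin annuli, (3.6)–(3.8) in that paper. Neither is needed.
- Measurability is no extra restriction on $Q$. Property (1) makes $y\mapsto Q_yg$ continuous for bounded continuous $g$, and the monotone class theorem then makes $y\mapsto Q_y(A)$ Borel. The set in (3.2) is closed, since $y\mapsto W(P_y,Q_y)$ is continuous.

## 4. Explicit thresholds

The proof of the theorem is complete, but it does not exhibit $\delta_1$ and $\delta_2$. Under Lee's uniform continuity assumptions they can be read off from Lemma 3.3. In place of Theorem 3.2 we use Kantorovich–Rubinstein duality [Dud02, Theorem 11.8.2]: for probability measures on $\mathcal X$, $W(\mu,\mu')$ is the supremum of $|\mu f-\mu'f|$ over 1-Lipschitz $f$.

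Assume that $\phi$ is uniformly continuous and that $\{P_y\}$ is uniformly W-continuous. Let $D>0$ bound the diameter of $\mathcal X$. Given $G,\epsilon_1,\epsilon_2$, make the following choices.

- Take $0<r\le G(\epsilon_2/4)$ such that $d(y,y')<r$ implies $W(P_y,P_{y'})\le\epsilon_2/4$.
- The function $m(z)=\int(r-d(y,z))^+\,\nu(dy)$ is continuous, and it is positive on $\operatorname{supp}\nu$. Take $c>0$ such that $S=\{z\in\operatorname{supp}\nu:m(z)\ge c\}$ has $\nu(S)\ge1-\epsilon_1$.
- Put $\delta_1=c\epsilon_2/(6D)$, and take $\rho>0$ such that $d(x,x')<\rho$ implies $d(\phi(x),\phi(x'))\le\delta_1$.
- Put $\delta_2=c\epsilon_2/\big(6r(1+D/\rho)\big)$.

**Proposition 4.1.** *Under these assumptions and with these choices, every family $Q$ with properties (1)–(3) of Theorem 3.4 satisfies $W(P_z,Q_z)\le\epsilon_2$ for all $z\in S$.*

*Proof of Proposition 4.1.* Fix $z\in S$ and a 1-Lipschitz $f$. After adding a constant we may assume $0\le f\le D$. Take $h$ and $g$ as in Lemma 3.3. Then $h$ is $(1/c)$-Lipschitz with values in $[0,r/c]$. Considering $d(x,x')<\rho$ and $d(x,x')\ge\rho$ separately, we get

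$$|h(\phi(x))-h(\phi(x'))|\le\frac{\delta_1+r\,d(x,x')/\rho}{c}.$$

Therefore

$$|g(x)-g(x')|\le\frac{D\delta_1+r(1+D/\rho)\,d(x,x')}{c}.$$

Integrating against couplings of $P$ and $\bar Q$ and taking the infimum gives $|Pg-\bar Qg|\le\epsilon_2/6+\epsilon_2/6$. Now (3.1) with $\epsilon=\epsilon_2/4$ gives

$$|P_zf-Q_zf|\le\frac{\epsilon_2}2+\frac{\epsilon_2}3+\frac{\epsilon_2}6=\epsilon_2.$$

Take the supremum over $f$. □

In particular, under these assumptions the exceptional set $\mathcal Y\setminus S$ can be chosen independently of $Q$.

## 5. Related works

The two error terms and the theorem are due to Lee [Lee20]. So is the idea of averaging over a small ball on which $P_y$ and $Q_y$ are nearly constant, which appears in Lemma 3.3 of that paper. Lee cuts the ball off sharply. The proof must then divide $\mathcal Y$ into a ball, an annulus and an exterior, and bound the cost of transporting mass between the corresponding pieces (Lemma 3.4 there). With the Lipschitz weight $h$, these steps are replaced by the identity in our Lemma 3.3, and the hypothesis on annuli disappears.

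The principle that equicontinuity upgrades weak convergence to pointwise convergence is classical, as is the use of a bump function to exploit it. We claim neither as new. For densities, see Boos [Boo85] and Sweeting [Swe86]. For conditional distributions, see Sweeting [Swe89], whose result is the closest antecedent we know of for our limiting step; it is applied, for example, in [AF25].

Compactness results of the same kind are given by Eder [Ede19, Theorem 1.4], for the adapted weak topology, and by Ambrosio, Miller and Yuan [AMY25, Corollary B.5], for equicontinuous kernels. They suggest another route to Lee's theorem: prove that the joint laws of $(x,y)$ converge, extract a convergent subsequence of kernels, and identify its limit. Our argument needs none of these three steps.

On the quantitative side, Blanchet, Larsson, Park and Wiesel [BLPW24] use smoothing to bound adapted Wasserstein distances by ordinary ones in Euclidean spaces. Altekrüger, Hagemann and Steidl [AHS23] obtain pointwise bounds for Lipschitz conditional generators by looking at a small ball, starting from the assumption that the mean of $W(P_y,Q_y)$ is already small. None of the results cited in this section is used in our proofs.

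## References

[AF25] J. Ansari and S. Fuchs. On continuity of Chatterjee's rank correlation and related dependence measures. arXiv:2503.11390, 2025.

[AHS23] F. Altekrüger, P. Hagemann, and G. Steidl. Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems. *Transactions on Machine Learning Research*, 2023. arXiv:2303.15845.

[AMY25] V. Ambrosio, J. Miller, and Y. Yuan. Tightness of approximations to metrics on non-simple conformal loop ensemble gaskets. arXiv:2507.15589, 2025.

[BLPW24] J. Blanchet, M. Larsson, J. Park, and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492, 2024.

[Boo85] D. D. Boos. A converse to Scheffé's theorem. *Annals of Statistics*, 13(1):423–427, 1985.

[CP97] J. T. Chang and D. Pollard. Conditioning as disintegration. *Statistica Neerlandica*, 51(3):287–317, 1997.

[Dud02] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

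[Ede19] M. Eder. Compactness in adapted weak topologies. arXiv:1905.00856, 2019.

[Lee20] D. Lee. Inference in functional probabilistic models. Manuscript, March 26, 2020.

[Swe86] T. J. Sweeting. On a converse to Scheffé's theorem. *Annals of Statistics*, 14(3):1252–1256, 1986.

[Swe89] T. J. Sweeting. On conditional weak convergence. *Journal of Theoretical Probability*, 2(4):461–474, 1989.

[Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
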